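# The Price of Factor Sharing in Federated LoRA: A Sharp Rank Law under Arbitrary Input Skew

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated low-rank adaptation (LoRA) shares one factor of the update $BA$ and keeps the other local. Xu et al. expressed the least-squares error of each choice as a projection residual, and proposed sharing $B$ when the clients' input subspaces disagree. We determine how much rank a shared $A$ needs so that each of $N$ clients comes within a factor $1+\varepsilon$ of its best private rank-$r$ adapter, for arbitrary input covariances. The answer is governed by a distortion $\kappa$ of the target updates, which equals one for a common target. We prove an asymptotically exact formula for this rank. In particular, for $\kappa=o(N)$, rank $(1+o(1))r\sqrt{\kappa N}$ is necessary and sufficient to guarantee that no client loses anything. Sharing $B$ can require rank $Nr$ even when $\kappa=1$. Without any extra rank, the optimal loss ratio for a shared $A$ is exactly $1+\kappa\cot^2(\pi/2N)$. Thus input skew by itself favors sharing $A$ in this model.

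## I. Introduction

LoRA adapts a frozen layer of a large language model through a product $BA$ of two thin matrices [2]. When the training data belong to different clients, a common design communicates one factor and personalizes the other. This gives two strategies, Share-A/Local-B and Share-B/Local-A [1], [4].

Xu et al. [1] asked what determines the better strategy. They modeled client $i$ by a target update $\Delta_i$, an input second moment $\Sigma_i\succ0$, and the loss

$$\|(\Delta_i-B_iA_i)\Sigma_i^{1/2}\|_F^2. \tag{1}$$

Eliminating the local factor leaves a projection residual. For a shared $B$, minimizing this residual is principal component analysis. For a shared $A$, the projector differs between clients, and the minimum is not estimated in [1]. Their selection metric, RSS, instead presumes that sharing $A$ requires a common dominant input subspace. This leaves a basic question: *how much does sharing a factor cost, and which kind of heterogeneity creates the cost?*

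We compare a shared factor with $N$ separately optimized adapters and require a guarantee for every client. No common input subspace turns out to be necessary. Each local $B_i$ can decode the same features according to its own input distribution. The cost is controlled by the disagreement among the matrices $\Delta_i^\top\Delta_i$, however different or ill-conditioned the $\Sigma_i$ are.

The contributions are the following.

- We determine the required shared rank asymptotically, including its leading constant, whenever our formula for it dominates $\log N$. The lower bounds hold for every choice of $A$, even one that knows all the data.
- We find two exact thresholds. No extra rank is needed precisely when $\varepsilon\ge\kappa\cot^2(\pi/2N)$. The extra rank stays bounded as $r$ grows precisely when $\varepsilon\ge\kappa(N-1)$.
- We show that for a common target, sharing $A$ is never worse than sharing $B$, and the choice made by RSS can be worse by an unbounded factor.
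- We give a convex procedure for a shared $A$ with a guarantee for arbitrary targets.

## II. Related Work

### A. Factor Sharing in Federated Fine-Tuning

FFA-LoRA freezes a random $A$ [3], FedSA-LoRA trains and shares $A$ [4], and FedAS-LoRA selects a side from input statistics [1]. FedSAIL aligns the leading subspaces of $\Delta_i\Sigma_i^{1/2}$ [7]. Stacking, as in FLoRA [5], reproduces all private adapters at rank $Nr$.

Zhao et al. [6] observe that output rotations of a common target favor sharing $A$, while input rotations favor sharing $B$. Their input rotations change the target itself. Here, input skew means a change in $\Sigma_i$ only. These works do not determine the rank needed to compete with private adapters.

### B. Sketching and Plank Theorems

For a common target $\Delta$ and Gaussian $G$, the choice $A=G\Delta$ is a randomized range finder for every client. Its expected loss ratio at rank $k$ is at most $1+r/(k-r-1)$ [8]. Kressner and Lam [9] reuse one sketch across a matrix family.

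The closest earlier bound is that of Epperly and Webber [10]. They improve this ratio by the factor $(d-k)/(d-r)$ for matrices of rank $d$, and prove optimality among sketches drawn independently of the matrix. Combined with our Lemma 1, their bound gives an in-expectation version of our upper bound for $\kappa=1$. We treat different targets, bound all clients simultaneously, and prove lower bounds for data-dependent factors. We borrow two-level spectra from [10], [11] and the ridge approximation of a random projection from [12]. We apply Gordon's theorem [13] in the spirit of [14].

The equal-rank threshold rests on a subspace version of Fejes Tóth's zone theorem, whose original form was proved by Jiang and Polyanskii [15]. We lift the product-maximization proof of Ortega-Moreno [16] and Zhao [17] to determinants. The second threshold uses a real subspace analogue of Ball's complex plank theorem [18].

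## III. Preliminaries and Motivation

### A. Factor Sharing under the Least-Squares Surrogate

Throughout, $N\ge2$, $r\ge1$, $\Delta_i\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ and $\Sigma_i\succ0$. For a shared $A\in\mathbb R^{k\times d_{\rm in}}$, define

$$\ell_i(A)=\min_{B_i}\|(\Delta_i-B_iA)\Sigma_i^{1/2}\|_F^2,\qquad 
\tau_i=\min_{\operatorname{rank}W\le r}\|(\Delta_i-W)\Sigma_i^{1/2}\|_F^2 .$$

Thus $\tau_i$ is the loss of the best private adapter. As in [1], let $\mathcal E_A(k)=\min_A\frac1N\sum_i\ell_i(A)$. Let $\mathcal E_B(k)$ be the optimal average loss when $B$ has $k$ columns and is shared.

### B. Observation: Input Skew Favors Sharing A

**Proposition 1.** *Suppose that all clients have the same target. Then $\mathcal E_A(k)\le\mathcal E_B(k)$ for every $k$. Moreover, for each $\eta\in(0,1)$ there is such an instance with*

$$\tau_i=\eta(N-1)r,\qquad \mathcal E_A(r)\le2\eta(N-1)r,\qquad \mathcal E_B(k)\ge 1/N\quad\text{for all }k<Nr .$$

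The proof is in Appendix B. As $\eta\to0$, a shared $B$ needs rank $Nr$ to reach any fixed loss ratio. In the same example, the population RSS deficit tends to $1-1/N$. RSS therefore selects $B$ once its sampling thresholds fall below this deficit.

### C. Target Distortion and the Required Shared Rank

For $\kappa\ge1$, call the targets **$\kappa$-comparable** if there are $H\succeq0$ and scalars $c_i>0$ such that

$$H\preceq c_i\Delta_i^\top\Delta_i\preceq\kappa H\quad\text{for all }i. \tag{2}$$

A common target has $\kappa=1$, whatever its rank or condition number. So do its client-specific rescalings and output rotations. Any targets with a common kernel satisfy (2) for some $\kappa$. Condition (2) places no restriction on the inputs.

For $\varepsilon\ge0$, let $k_*=k_*(N,r,\kappa,\varepsilon)$ be the least $k$ with the following property. Every instance with $\kappa$-comparable targets, in any dimensions and with any $\Sigma_i\succ0$, admits a matrix $A$ with $k$ rows such that

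$$\ell_i(A)\le(1+\varepsilon)\tau_i\quad\text{for all }i. \tag{3}$$

The instance $\Delta_i=I_r$ gives $k_*\ge r$, and stacking gives $k_*\le Nr$.

## IV. Method

This section determines $k_*$ and then gives a convex procedure for computing a shared factor.

### A. The Rank Law

**Theorem 1.** *Let $\alpha$ be the positive root of*

$$\alpha^2+\big(\kappa-1+\varepsilon(N-1)\big)\alpha=\kappa N. \tag{4}$$

*For all values of the parameters,*

$$\max\{1,\alpha\}\,r\ \le\ k_*\ \le\ \Big\lceil\Big(\sqrt{(1+\alpha)r}+2+\sqrt{2\ln(2N^2r)}\Big)^2\Big\rceil. \tag{5}$$

*Along every parameter sequence with $N\to\infty$ and $\ln N=o((1+\alpha)r)$,*

$$k_*=(1+o(1))(1+\alpha)r. \tag{6}$$

*Both conclusions also hold if (3) is weakened to $\mathcal E_A(k)\le\frac{1+\varepsilon}{N}\sum_i\tau_i$.*

The proof is in Appendix C. Two regimes illustrate the law.

- **Lossless sharing.** If $\varepsilon=0$ and $\kappa=o(N)$, then $k_*=(1+o(1))r\sqrt{\kappa N}$, uniformly in $r$. For a common target with $N=10^4$ and $r=8$, (5) gives $800\le k_*\le1365$. Stacking uses rank $80{,}000$.
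- **Fixed tolerance.** If $\kappa$ and $\varepsilon>0$ are fixed and $\ln N=o(r)$, then $k_*=(1+o(1))(1+\kappa/\varepsilon)r$.

Some condition on $\ln N$ is necessary in (6). For fixed $\varepsilon$, Appendix C also proves $k_*\ge(2-o(1))\ln N/\ln\ln N$.

The upper bound is constructive. After whitening by $H$, the server draws Gaussian rows in the span of the private input factors. For $\kappa=1$, the square root reflects a balance. Mixing the private features adds relative error about $r/k$, while the spare rows recover a fraction about $k/(Nr)$ of what a private adapter discards.

The guarantee tolerates errors in (2). Suppose that $\kappa$-comparable targets $\Delta_i'$ satisfy $\|(\Delta_i-\Delta_i')\Sigma_i^{1/2}\|_F\le e_i$. Both $\sqrt{\ell_i(A)}$ and $\sqrt{\tau_i}$ are distances from $\Delta_i\Sigma_i^{1/2}$ to fixed sets. Hence rank $k_*$ achieves

$$\sqrt{\ell_i(A)}\le\sqrt{1+\varepsilon}\,(\sqrt{\tau_i}+e_i)+e_i .$$

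### B. Exact Thresholds for Small Rank Overhead

**Theorem 2.** *Fix $N\ge2$ and $\kappa\ge1$.*

*(a) For every $r$, we have $k_*=r$ if and only if $\varepsilon\ge\kappa\cot^2\frac{\pi}{2N}$.*

*(b) If $\varepsilon\ge\kappa(N-1)$, then $k_*\le r+N-1$ for every $r$. If $\varepsilon<\kappa(N-1)$, then $\liminf_{r\to\infty}k_*/r>1$.*

The proof is in Appendix D. For example, three clients with a common target can always share a rank-$r$ factor $A$ with each loss at most four times the private optimum. The constant four is optimal for every $r$.

Transposing (1) turns a shared $B$ into a shared input factor for the targets $\Sigma_i^{1/2}\Delta_i^\top$. The upper bounds above therefore apply to $B$, with $\Delta_i\Sigma_i\Delta_i^\top$ replacing $\Delta_i^\top\Delta_i$ in (2). Input skew can make this distortion arbitrarily large, while it leaves the distortion for $A$ unchanged.

### C. A Convex Procedure for Arbitrary Targets

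The next procedure needs neither $H$ nor the private adapters.

1. The server broadcasts a standard Gaussian matrix $G\in\mathbb R^{k\times d_{\rm out}}$.
2. The clients jointly minimize the convex function $\sum_i\|(G\Delta_i-A)\Sigma_i^{1/2}\|_F^2$. This is a federated regression on $k$ sketched outputs.
3. Each client fits $B_i$ by least squares.

Let $\bar\Delta=(\sum_i\Delta_i\Sigma_i)(\sum_i\Sigma_i)^{-1}$ be the best global update of unrestricted rank, and put $\delta_i=\|(\Delta_i-\bar\Delta)\Sigma_i^{1/2}\|_F^2$.

**Theorem 3.** *Let $r\le\min\{d_{\rm in},d_{\rm out}\}$ and $k\ge2r+2$. For arbitrary targets and every client,*

$$\mathbb E\,\ell_i(A)\le\Big(1+\frac r{k-2r-1}\Big)\tau_i+\delta_i .$$

Appendix E proves this by adapting the argument of [8]. Since $\frac1N\sum_i\tau_i\le\mathcal E_B(r)$, every instance satisfies

$$\mathcal E_A(3r+1)\le2\,\mathcal E_B(r)+\frac1N\sum_i\delta_i .$$

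After this increase in rank, sharing $B$ can win by more than a factor of two only if no single update fits all clients.

## V. Conclusion

We determined the rank at which a shared input factor competes with private adapters under arbitrary input skew. Lossless sharing follows a square-root law, and sharing without extra rank has an exact price independent of $r$ and the layer dimensions. A selection rule should therefore examine the clients' targets as well as their inputs.

These results concern population optima of (1). They do not describe gradient training of deep networks, and they do not contradict the experiments in [1]. We have not determined the leading constant when $(1+\alpha)r=O(\ln N)$. Between the two thresholds of Theorem 2, we locate $k_*-r$ only in $[1,N-1]$.

## Appendix A: Normal Form

Write $H=C^\top C$ in (2), where $C$ has full row rank $d$. Then $\sqrt{c_i}\,\Delta_i=O_iH_i^{1/2}C$, where $O_i^\top O_i=I$ and $I\preceq H_i\preceq\kappa I$. Restrict attention to factors $A=A'C$, and replace $\Sigma_i$ by $C\Sigma_iC^\top\succ0$. The isometry $O_i$ and the scalar $c_i$ do not affect (3). For upper bounds we may therefore assume

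$$\Delta_i=H_i^{1/2},\qquad I\preceq H_i\preceq\kappa I\quad\text{on }\mathbb R^d .$$

Whenever $d\le k$, an injective $A$ has zero loss. We exclude this case below.

Put $S_i=H_i^{1/2}\Sigma_iH_i^{1/2}$. Let $V_i$ be a leading $r$-dimensional eigenspace of $S_i$, and let $P_i$ be the orthogonal projector onto $V_i^\perp$. The Eckart–Young theorem gives $\tau_i=\operatorname{tr}(P_iS_i)$.

Let the columns of $Z$ be a basis of $\ker A$. Optimizing $B_i$ leaves the components of the rows of $\Delta_i\Sigma_i^{1/2}$ in $\ker(A\Sigma_i^{1/2})=\operatorname{range}(\Sigma_i^{-1/2}Z)$. Hence

$$\ell_i(A)=\operatorname{tr}\big(H_iR_{\Sigma_i}(A)\big),\qquad R_\Sigma(A)=Z(Z^\top\Sigma^{-1}Z)^{-1}Z^\top. \tag{7}$$

By Cauchy–Schwarz, for every vector $h$,

$$h^\top R_\Sigma(A)h=\max_{0\ne x\in\ker A}\frac{\langle h,x\rangle^2}{x^\top\Sigma^{-1}x}. \tag{8}$$

## Appendix B: Proof of Proposition 1

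For a common target $\Delta$ and a fixed $B$, the local factor $A_i=B^\dagger\Delta$ is optimal [1]. It does not depend on $i$. Hence the optimum for a shared $B$ is also feasible for a shared $A$, and $\mathcal E_A(k)\le\mathcal E_B(k)$.

Now take $\Delta=I_{Nr}$ and divide the coordinates into $N$ blocks of size $r$. Let $\Sigma_i$ be diagonal, with entries $1$ on block $i$ and $\eta$ elsewhere. Then $\tau_i=\eta(N-1)r$. Take $A=[I_r\ \cdots\ I_r]$, and let $B_i$ be the inclusion of block $i$. The resulting loss is $2\tau_i$.

The average covariance is $\lambda I$, where $\lambda=(1+\eta(N-1))/N$. Therefore $\mathcal E_B(k)=(Nr-k)\lambda\ge1/N$ for $k<Nr$.

Finally, RSS averages the ratio of the input energy in a global rank-$r$ subspace to that in the best local one. For centered inputs and equal client weights, this average is $\lambda$, ignoring the numerical stabilizer. The deficit is thus $1-\lambda$. ∎

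## Appendix C: Proof of Theorem 1

Equation (4) is equivalent to

$$\frac{N-\alpha}{N-1}\Big(1+\frac\kappa\alpha\Big)=1+\varepsilon. \tag{9}$$

As a function of $\alpha\in(0,N]$, the left side decreases strictly from $\infty$ to $0$.

### 1) Upper bound

**Lemma 1.** *To prove an upper bound on $k_*$, it suffices to treat normal forms with $d\le Nr$.*

*Proof.* Suppose $d>Nr$. Choose $J\in\mathbb R^{Nr\times d}$ with orthonormal rows whose span contains every $H_i^{1/2}V_i$. Define

$$H_i'=(JH_i^{-1}J^\top)^{-1},\qquad \Sigma_i'=J\Sigma_iJ^\top,\qquad U_i=(H_i')^{1/2}JH_i^{-1/2}.$$

Then $I\preceq H_i'\preceq\kappa I$. The rows of $U_i$ are orthonormal and their span contains $V_i$. The primed instance has $S_i'=U_iS_iU_i^\top$, so the $r$ largest eigenvalues of $S_i'$ and of $S_i$ have the same sum. Consequently

$$\tau_i=\tau_i'+\nu_i,\qquad \nu_i=\operatorname{tr}S_i-\operatorname{tr}S_i'\ge0 .$$

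For factors $A'$ and $B_i'$ of the primed instance,

$$H_i^{1/2}-U_i^\top B_i'A'J=(I-U_i^\top U_i)H_i^{1/2}+U_i^\top\big((H_i')^{1/2}-B_i'A'\big)J .$$

The two terms have orthogonal ranges, so $\ell_i(A'J)\le\nu_i+\ell_i'(A')$. Thus (3) for $A'$ implies (3) for $A'J$. ∎

We use Gordon's theorem [13], combined with Gaussian concentration, in the following standard form. Let $A$ be a $k\times d$ standard Gaussian matrix, and let $\mathcal T$ be a closed subset of the unit sphere. Put $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$ for a standard Gaussian vector $g$. Then, for $u\ge0$,

$$\Pr\Big[\min_{x\in\mathcal T}\|Ax\|\le\frac k{\sqrt{k+1}}-w(\mathcal T)-u\Big]\le e^{-u^2/2}. \tag{10}$$

In the next two lemmas, $\Sigma\succ0$, $\mu>0$, $\Theta=(I+\mu\Sigma^{-1})^{-1}$ and $q=\operatorname{tr}\Theta$. Note that $0\prec\Theta\prec I$.

**Lemma 2.** *Fix $h\ne0$ and $u\ge0$. If $\sqrt k\ge\sqrt q+2+u$, then $h^\top R_\Sigma(A)h\le\mu\,h^\top\Theta h$ with probability at least $1-e^{-u^2/2}$.*

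*Proof.* Put $v=\Theta h$ and $m=h^\top\Theta h$. By (8), it suffices that $\ker A$ miss the set

$$\mathcal T=\{x:\|x\|=1,\ \langle h,x\rangle^2\ge\mu m\,x^\top\Sigma^{-1}x\}.$$

Write $x\in\mathcal T$ as $x=\gamma v+x'$, where $\gamma=\langle h,x\rangle/m$. Then $v^\top\Theta^{-1}x'=\langle h,x'\rangle=0$, so

$$\gamma^2m+x'^\top\Theta^{-1}x'=x^\top\Theta^{-1}x=1+\mu x^\top\Sigma^{-1}x\le1+\gamma^2m .$$

Thus $x'^\top\Theta^{-1}x'\le1$. In particular $\|x'\|\le1$, and hence $\|\gamma v\|\le2$. It follows that

$$w(\mathcal T)\le\mathbb E\|\Theta^{1/2}g\|+2\sqrt{2/\pi}\le\sqrt q+1.6 .$$

Since $k/\sqrt{k+1}\ge\sqrt k-0.3$, the threshold in (10) is positive, and the claim follows. ∎

**Lemma 3.** *Consider one client in normal form, and omit its index. Suppose that $r<q<d$, $L\ge1$, and*

$$L\ge\frac{d-q}{d-r}\Big(1+\frac{\kappa r}{q-r}\Big).$$

*Then $\mu\operatorname{tr}(H\Theta)\le L\tau$.*

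*Proof.* Let $F=H^{1/2}PH^{1/2}$. It has $d-r$ nonzero eigenvalues, all at least one. Also $H-F\succeq0$ and $\operatorname{tr}(H-F)\le\kappa r$. Since $\Sigma=\mu\Theta(I-\Theta)^{-1}$ and $\tau=\operatorname{tr}(F\Sigma)$,

$$\frac{L\tau}\mu-\operatorname{tr}(H\Theta)\ge\operatorname{tr}\big(F\varphi(\Theta)\big)-\kappa r,\qquad \varphi(\theta)=\frac{L\theta}{1-\theta}-\theta .$$

As $L\ge1$, the function $\varphi$ is nonnegative, increasing and convex on $[0,1)$. The matrix $F$ dominates an orthogonal projector of rank $d-r$. Hence $\operatorname{tr}(F\varphi(\Theta))$ is at least the sum of $\varphi$ over the $d-r$ smallest eigenvalues of $\Theta$. These eigenvalues sum to at least $q-r$. Jensen's inequality gives

$$\operatorname{tr}\big(F\varphi(\Theta)\big)\ge(d-r)\,\varphi\Big(\frac{q-r}{d-r}\Big)=(q-r)\Big(L\frac{d-r}{d-q}-1\Big)\ge\kappa r .\qquad∎$$

Now let $k$ be the right side of (5), and put $q=(1+\alpha)r$. By Lemma 1 we may assume $r<q<k<d\le Nr$. For each client, choose $\mu_i$ so that $\operatorname{tr}\Theta_i=q$. Since

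$$\frac{d-q}{d-r}\le\frac{N-1-\alpha}{N-1}\le\frac{N-\alpha}{N-1},$$

equation (9) shows that Lemma 3 applies with $L=1+\varepsilon$.

Apply Lemma 2 to every column of every $H_i^{1/2}$, with $u=\sqrt{2\ln(2N^2r)}$. There are at most $N^2r$ such columns. With probability at least $1/2$, one Gaussian $A$ therefore satisfies

$$\ell_i(A)\le\mu_i\operatorname{tr}(H_i\Theta_i)\le(1+\varepsilon)\tau_i\quad\text{for all }i .$$

This proves the upper bound in (5).

### 2) Hard instances

Let $r\le k<d$. Given $r$-dimensional subspaces $V_i\subset\mathbb R^d$, let $P_i$ project onto $V_i^\perp$. For $T\ge1$, set

$$H_i=P_i+\kappa(I-P_i),\qquad\Sigma_i=P_i+T(I-P_i).$$

Then $\tau_i=d-r$. Enlarging the row space of $A$ cannot increase a loss, so we may assume that $A$ has $k$ orthonormal rows. Let $Z$ be an orthonormal basis of its kernel, and put $X_i=Z^\top P_iZ$. By (7),

$$\ell_i(A)=\operatorname{tr}\Big[\big(X_i+\kappa(I-X_i)\big)\big(X_i+T^{-1}(I-X_i)\big)^{-1}\Big].$$

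As $T\to\infty$, this increases to

$$\ell_i^\infty(A)=d-k+\kappa\operatorname{tr}(X_i^{-1}-I), \tag{11}$$

which is interpreted as $+\infty$ when $X_i$ is singular.

Suppose that the average, or the maximum, of the $\ell_i^\infty$ strictly exceeds a number $\lambda$ for every $A$. The sets of $A$ on which this holds at a finite $T$ are open, increase with $T$, and cover a compact space. Hence a single finite $T$ works for all $A$. It therefore suffices to bound (11).

**Lemma 4.** *Let $M,t,b,s$ be integers with $1\le t<M$, $b\ge1$, $tb\le r$ and $0\le s<(M-t)b$. There are $\binom Mt$ clients such that, for every $A$ with $k=r+s$ rows, the average of $\ell_i^\infty(A)/\tau_i$ is at least*

$$\Big(1-\frac s{(M-t)b}\Big)\Big(1+\frac{\kappa tb}{s+b}\Big). \tag{12}$$

*Proof.* Let $d=r+(M-t)b$. Divide the coordinates into a core of size $r-tb$ and $M$ blocks of size $b$. For $\mathcal I\subseteq\{1,\dots,M\}$, let $V_{\mathcal I}$ be spanned by the core and the blocks in $\mathcal I$. The clients are the sets with $|\mathcal I|=t$.

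Let $a_j$ be the columns of $A$, and let $Y_{\mathcal I}$ be the Gram matrix of the $r$ columns belonging to $V_{\mathcal I}$. Since $A^\top A+ZZ^\top=I$, the matrices $I-X_{\mathcal I}$ and $I-Y_{\mathcal I}$ have the same nonzero eigenvalues. If some $Y_{\mathcal I}$ is singular, the average is infinite. Otherwise,

$$\operatorname{tr}(X_{\mathcal I}^{-1}-I)=\operatorname{tr}(Y_{\mathcal I}^{-1}-I).$$

The diagonal entry of $Y_{\mathcal I}^{-1}$ at $j$ is the inverse squared distance from $a_j$ to the span of the other $r-1$ columns. It is at least one, because $\|a_j\|\le1$. If $j$ belongs to a block $\beta\in\mathcal I$, the entry is also at least $1/\rho(\mathcal I\setminus\{\beta\},j)$, where

$$\rho(\mathcal J,j)=\operatorname{dist}(a_j,AV_{\mathcal J})^2 .$$

Fix $\mathcal J$ with $|\mathcal J|=t-1$. The space $AV_{\mathcal J}$ has dimension $r-b$, and $AA^\top=I$. Hence

$$\sum_j\rho(\mathcal J,j)=k-(r-b)=s+b .$$

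Only the $d-r+b$ coordinates outside $V_{\mathcal J}$ contribute to this sum. Such pairs $(\mathcal J,j)$ correspond bijectively to pairs $(\mathcal I,j)$ with $j$ in a block of $\mathcal I$. By Jensen's inequality, the average of $\operatorname{tr}(Y_{\mathcal I}^{-1}-I)$ is at least

$$tb\Big(\frac{d-r+b}{s+b}-1\Big)=\frac{tb(d-k)}{s+b}.$$

Substitute this into (11) and divide by $d-r$. ∎

### 3) Lower bounds

Take $M=N$, $t=1$ and $b=r$. Then (12) is the left side of (9) with $k/r$ in place of $\alpha$. It exceeds $1+\varepsilon$ whenever $r\le k<\alpha r$. Together with $k_*\ge r$, this completes the proof of (5).

Under the hypothesis of (6), the upper bound in (5) is $(1+o(1))(1+\alpha)r$. For the matching lower bound, it suffices to treat subsequences along which $\alpha\to a\in[0,\infty]$. The cases $a=0$ and $a=\infty$ follow from (5).

Suppose that $0<a<\infty$. Then $r\to\infty$, and (9) together with $\kappa\ge1$ gives $\varepsilon/\kappa\to1/a$. Fix $\sigma\in(0,a)$, and choose $t$ with $\sigma+1/t<a$. Next choose $M$ so large that $\eta=\sigma t/(M-t)$ satisfies

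$$\frac{1-\eta}{\sigma+1/t}-\eta>\frac1a .$$

Apply Lemma 4 with $b=\lfloor r/t\rfloor$ and $s=\lfloor\sigma r\rfloor$. Repeat its fixed number of clients as evenly as possible to obtain $N$ clients. This reduces the bound on the average by a factor $1-o(1)$. The resulting bound $\Lambda$ on the loss ratio satisfies

$$\frac{\Lambda-1}\kappa\ge\frac{1-\eta}{\sigma+1/t}-\eta-o(1)>\frac\varepsilon\kappa$$

eventually. Thus $k_*>r+\lfloor\sigma r\rfloor$. Letting $\sigma\uparrow a$ proves (6).

All these lower bounds concern the average loss, and their clients have equal $\tau_i$. This proves the final assertion of the theorem. ∎

### 4) Necessity of growth in N

Let $k=r+s$ and $d=k+1$, and fix a subspace $\mathcal U\subseteq\mathbb R^d$ of dimension $s+2$. Define $\delta>0$ by $\delta^{-2}=2(1+\varepsilon)(s+1)$. Choose a $\delta$-net $\{v_i\}$ of the unit sphere of $\mathcal U$ with at most $(3/\delta)^{s+2}$ points, and set $V_i^\perp=\mathcal U\cap v_i^\perp$.

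Every unit vector $z$ has $\|P_iz\|\le\delta$ for some $i$. If $z$ spans $\ker A$, then (11) gives $\ell_i^\infty\ge\delta^{-2}>(1+\varepsilon)\tau_i$. Therefore

$$N\ge\big(18(1+\varepsilon)(s+1)\big)^{(s+2)/2}\quad\Longrightarrow\quad k_*>r+s .$$

For fixed $\varepsilon$, this gives $k_*\ge(2-o(1))\ln N/\ln\ln N$. ∎

## Appendix D: Proof of Theorem 2

We use M. Riesz's lemma [19]. If a nonzero real trigonometric polynomial of degree at most $N$ attains its maximum modulus at $0$, then it has no zero in $(-\frac\pi{2N},\frac\pi{2N})$.

**Lemma 5.** *Let $(s,\gamma)$ be either $(0,\sin^2\frac\pi{2N})$ or $(N-1,\frac1N)$. Let $W_1,\dots,W_N\subset\mathbb R^d$ be subspaces of codimension $r$, where $d>r+s$. Then there is a subspace $\mathcal Z$ of codimension $r+s$ such that*

$$\|P_{W_i}z\|^2\ge\gamma\|z\|^2\quad\text{for all }z\in\mathcal Z\text{ and all }i .$$

*Proof.* Among $d\times(d-r-s)$ matrices $Z$ with orthonormal columns, maximize

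$$\prod_i\det(Z^\top P_{W_i}Z).$$

The maximum is positive, since every factor is nonzero for generic $Z$. Let $\mathcal Z$ be the range of a maximizer.

Fix a unit vector $z\in\mathcal Z$, and put $\mathcal Z'=\mathcal Z\cap z^\perp$. Let $Q_i$ project onto $W_i\cap\mathcal Z'^\perp$. This is the orthogonal complement of $P_{W_i}\mathcal Z'$ in $W_i$, so it has dimension $s+1$.

Replace $z$ by any unit vector $x\in\mathcal Z'^\perp$. By the base-times-height formula, the $i$-th determinant becomes $\|Q_ix\|^2$ times a positive constant independent of $x$. Thus $z$ maximizes $\prod_i\|Q_ix\|^2$ on the unit sphere of $\mathcal Z'^\perp$. Since $\|P_{W_i}z\|\ge\|Q_iz\|$, it remains to show that $p_i:=\|Q_iz\|^2\ge\gamma$. Each $p_i$ is positive.

*Case $s=0$.* Write $Q_j=v_jv_j^\top$. Fix $i$, and assume $v_i\ne\pm z$, since otherwise $p_i=1$. Let $x(\theta)$ be the unit-speed great circle through $z=x(0)$ and $v_i$. The trigonometric polynomial $\prod_j\langle x(\theta),v_j\rangle$ has degree at most $N$ and maximum modulus at $0$. It vanishes at a point with $|\theta|=\arcsin\sqrt{p_i}$. Riesz's lemma gives $p_i\ge\sin^2\frac\pi{2N}$.

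*Case $s=N-1$.* The first-order condition at $z$ is

$$\sum_j\frac{Q_jz}{p_j}=Nz. \tag{13}$$

Suppose that $p_i<1/N$. The range of $Q_i$ has dimension $N$, so it contains a unit vector $y$ orthogonal to $Q_jz$ for all $j\ne i$. Taking the inner product of (13) with $y$ gives $\langle y,z\rangle/p_i=N\langle y,z\rangle$. Hence $\langle y,Q_iz\rangle=\langle y,z\rangle=0$.

It follows that $\|Q_j(z+\theta y)\|^2=p_j+\theta^2\|Q_jy\|^2$ for every $j$. Maximality now implies $1+\theta^2/p_i\le(1+\theta^2)^N$ for all $\theta$. This fails for small $\theta\ne0$. ∎

**Upper bounds.** Take either pair $(s,\gamma)$ from Lemma 5, and put $\varepsilon=\kappa(1-\gamma)/\gamma$. The two values of $\varepsilon$ are the thresholds in the theorem. Work in normal form with $d>r+s$, and define

$$\Gamma_i=H_i^{1/2}\big(\varepsilon P_i-(I-P_i)\big)H_i^{1/2}.$$

By Ostrowski's theorem [20, Theorem 4.5.9], congruence by $H_i^{1/2}$ multiplies each ordered eigenvalue of a symmetric matrix by a number in $[\lambda_{\min}(H_i),\lambda_{\max}(H_i)]\subseteq[1,\kappa]$. Hence $\Gamma_i$ has $d-r$ eigenvalues at least $\varepsilon$, and $r$ eigenvalues in $[-\kappa,-1]$.

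Let $W_i$ be the span of the eigenvectors of $\Gamma_i$ with positive eigenvalues. Take $\mathcal Z$ from Lemma 5, and choose $A$ with $r+s$ rows and kernel $\mathcal Z$. For every unit vector $z\in\mathcal Z$,

$$z^\top\Gamma_iz\ge\varepsilon\gamma-\kappa(1-\gamma)=0 .$$

Equivalently,

$$\|y\|^2\le(1+\varepsilon)\|P_iy\|^2\quad\text{for all }y\in H_i^{1/2}\mathcal Z. \tag{14}$$

Let the columns of $Y$ be a basis of $H_i^{1/2}\mathcal Z$, and put $E=Y(Y^\top P_iY)^{-1}Y^\top P_i$. The inverse exists by (14). We have $EY=Y$ and $E=EP_i$. Moreover, $P_iE$ is an orthogonal projector, so (14) gives $\|E\|_{\rm op}^2\le1+\varepsilon$.

The matrix $(I-E)H_i^{1/2}$ vanishes on $\ker A$, and thus equals $B_iA$ for some $B_i$. Therefore

$$\ell_i(A)\le\|EP_iH_i^{1/2}\Sigma_i^{1/2}\|_F^2\le(1+\varepsilon)\tau_i .$$

**Lower bound in (a).** Use the hard instances of Appendix C with $d=r+1$, $k=r$ and $V_i=w_i^\perp$, where

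$$w_i=\big(\cos\tfrac{\pi i}N,\ \sin\tfrac{\pi i}N,\ 0,\dots,0\big).$$

Every unit vector $z$ satisfies $|\langle z,w_i\rangle|\le\sin\frac\pi{2N}$ for some $i$. Here $\tau_i=1$, and (11) gives $\max_i\ell_i^\infty(A)\ge1+\kappa\cot^2\frac\pi{2N}$ for every $A$. Thus $k_*>r$ below the threshold.

**Lower bound in (b).** For $r\ge N-1$, apply Lemma 4 with $M=N$, $t=N-1$, $b=\lfloor r/(N-1)\rfloor$ and $s=\lfloor\sigma b\rfloor$, where $0<\sigma<1$. Then (12) is at least

$$(1-\sigma)\Big(1+\frac{\kappa(N-1)}{1+\sigma}\Big).$$

If $\varepsilon<\kappa(N-1)$, this exceeds $1+\varepsilon$ for a sufficiently small $\sigma$ independent of $r$. Hence $\liminf_{r\to\infty}k_*/r\ge1+\sigma/(N-1)$. ∎

## Appendix E: Proof of Theorem 3

The normal equations in step 2 give $A=G\bar\Delta$. Fix a client, and put $D=\Delta_i\Sigma_i^{1/2}$ and $F=(\bar\Delta-\Delta_i)\Sigma_i^{1/2}$. Let $U$ contain $r$ leading left singular vectors of $D$, and let $P=I-UU^\top$. The choice $B_i=U(GU)^\dagger$ has residual

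$$D-B_iG(D+F)=PD-UU^\top F-U(GU)^\dagger GP(D+F).$$

The centered Gaussian matrices $GU$ and $GP$ are independent. By [8, Proposition 10.2], $\mathbb E\|(GU)^\dagger\|_F^2=\rho$, where $\rho=r/(k-r-1)<1$. All cross terms vanish or have mean zero, so

$$\mathbb E\,\ell_i(A)\le\tau_i+\|U^\top F\|_F^2+\rho\|PD+PF\|_F^2 .$$

By convexity of the squared norm,

$$\rho\|PD+PF\|_F^2\le\frac\rho{1-\rho}\,\tau_i+\|PF\|_F^2 .$$

Finally, $\|U^\top F\|_F^2+\|PF\|_F^2=\delta_i$ and $1/(1-\rho)=1+r/(k-2r-1)$. ∎
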